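\documentclass[10pt,letterpaper,conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\def\tr{\mathop{\rm tr}\nolimits}
\newenvironment{pf}{\par\noindent\emph{Proof: }}{\hfill$\Box$\par\medskip}

\begin{document}

\title{\LARGE\bf Nonlinear Passive Filters Match Active Equalizers of
Discrete-Time Gaussian Quantum Channels, up to a Photon Flux Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper determines how accurately a passive linear quantum channel can be
equalized without a pump. The channel is multimode, rational, nondegenerate
and in discrete time, and its input is a thermal or squeezed Gaussian white
field. A filter is called passive if it starts empty and conserves photon
number; it may be nonlinear. For both the mean and the peak of the error
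spectrum, we prove that causal passive filters perform as well as causal
active filters which emit, on average, no more photons than they receive. The
common infimum is the value of a convex program. It is approached by
periodically switched circuits of beam splitters, phase shifters and Kerr
cells. For cavity channels without scattering, the gap in peak error between
passive and active filters vanishes with the sampling interval, while linear
passive filters can be worse by an arbitrarily large factor. For a scalar
static channel with a squeezed input, nonlinearity helps exactly when the
noise exceeds the entanglement-breaking threshold, and above a second
threshold active filters have no advantage. For static channels with flux to
spare, a mean error within $\epsilon$ of the active optimum is achieved with
$O(\log(1/\epsilon))$ stored photons for thermal inputs and
$O(\sqrt{\epsilon^{-1}\log(1/\epsilon)})$ for squeezed inputs. The exponent
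$1/2$ cannot be improved in general.
\end{abstract}

\section{Introduction}

A coherent equalizer is a quantum system which processes the output of a
communication channel so as to recover the transmitted field. Its design was
posed as a quantum Wiener problem by Ugrinovskii and James~\cite{UJ1}.
In~\cite{UJ2} they asked when an active equalizer, which needs a pump, is more
accurate than a passive one. For thermal inputs they gave conditions under
which a passive, possibly noncausal, filter is optimal. For a squeezed input
to a scalar static channel they found that every optimal filter is active.
Causal passive equalizers were later synthesized in~\cite{UJ3,UJ4,UX}, and
active ones in~\cite{TVP}.

All of these works concern linear filters. However, a device without a pump
need not be linear. It can store some of the photons it receives and use them
later, in another mode or at another frequency. The advantage of active
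filters may therefore be due to the pump, or merely to the comparison with
linear passive devices. In this paper we separate the two effects by
optimizing over all causal devices which conserve photon number.

We work in discrete time, with Gaussian white inputs and a nondegenerate
rational channel. Our first result, Theorem~\ref{T1}, shows that passivity
then imposes exactly one constraint: the mean photon flux of the estimate
cannot exceed that of the received field. The gain at an individual frequency
is unrestricted, and so is the mixing of annihilation and creation operators.

This changes the answer to the question of~\cite{UJ2}. For the cavity channels
and the peak criterion used there, the flux constraint costs nothing in the
limit of fast sampling (Theorem~\ref{T2}). For a squeezed input to a scalar
static channel there are three explicit regimes (Theorem~\ref{T3}). At low
noise the conclusion of~\cite{UJ2} extends to all passive devices, and at high
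noise it is reversed. The distinction between thermal and squeezed fields
reappears in the number of photons the filter has to store, which we bound for
static channels with flux to spare (Theorem~\ref{T4}).

The closest earlier results belong to quantum thermodynamics. We use the
energy ladder of {\AA}berg~\cite{Ab}. Shiraishi and Takagi~\cite{ST} showed
that free energy alone governs catalytic conversion of suitably coherent
states. They extract a phase reference from a few copies of the input and
reuse it on a ladder with upward drift. Theorem~\ref{T1} follows this
strategy, which also resembles the classical save-and-transmit
scheme~\cite{OU}. Here the device must be causal, its input is a correlated
field, and input--output correlations must be reproduced uniformly in
frequency. The battery size $\epsilon^{-1/2}$ is known for a unitary gate on a
finite register, when a coherent battery is supplied~\cite{Oz,CYR}. In
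Theorem~\ref{T4} the battery starts empty, has no external phase reference,
and runs indefinitely.

Section~\ref{S2} describes the channel and Section~\ref{S3} defines the
classes of filters. The results are stated and proved in Section~\ref{S4}.
Section~\ref{S5} discusses their limitations.

\paragraph*{Notation}
As in~\cite{UJ2}, $^*$ is the adjoint of an operator, $^T$ is the transpose,
$^\dagger$ combines the two, and $\langle\cdot\rangle$ is the quantum
expectation. Let
\[
E=\tfrac1{\sqrt2}\,[\,I\ \ iI\,],\quad
\Omega=\begin{bmatrix}0&I\\-I&0\end{bmatrix},\quad
R_\theta=e^{-\theta\Omega}.
\]
The quadrature vector $r$ of $n$ modes $y$ satisfies $y=Er$ and
$[r,r^T]=i\Omega$; note that $ER_\theta=e^{i\theta}E$. The spectrum of a
sequence $X_k$ is $\sum_kX_ke^{-ik\omega}$. Integrals over $\omega$ and the
norms $\|\cdot\|_\nu$ use the normalized measure on the circle. Also,
$\overline{a_t}=\limsup_{k}k^{-1}\sum_{t=1}^ka_t$. Positive constants $C,c$
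may change from line to line. They depend only on the channel, the input state
and the filter being approximated.

\section{A discrete-time model of a quantum communication channel}\label{S2}

Time is divided into bins $t\in\mathbb Z$. In each bin the channel receives an
$n$-mode message $b_t$ and a noise $w_t$. These fields are zero mean Gaussian,
mutually independent, and independent and identically distributed over the
bins, with
\[
\langle b_tb_t^\dagger\rangle=I+\Sigma_b^T,\quad
\langle b_tb_t^T\rangle=\Pi_b,\quad \langle w_tw_t^T\rangle=0 .
\]
The message is \emph{thermal} if $\Pi_b=0$ and \emph{squeezed} otherwise. The
received $n$-mode field is
\begin{equation}\label{ch}
y=G_{11}b+G_{12}w ,
\end{equation}
where $G_{11},G_{12}$ are stable causal rational transfer functions and
$G_{11}G_{11}^\dagger+G_{12}G_{12}^\dagger=I$ on the unit circle. The channel
is \emph{static} if they are constant. In that case (\ref{ch}) is obtained
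from the model of~\cite{UJ2} by integrating the fields over the bins.

Let $r_t$ be the quadrature vector of $y_t$. Let $S(\omega)$ and $Q(\omega)$
be the spectra of $\langle r_kr_0^T\rangle$ and
$\langle r_kb_0^\dagger\rangle$; both sequences decay exponentially. The
\emph{received flux} is $\psi=\langle y_t^\dagger y_t\rangle$. The following
nondegeneracy assumption is in force throughout.

\begin{assumption}\label{A1}
$\det G_{11}\not\equiv0$, and $S(\omega)>0$ for all $\omega$.
\end{assumption}

The second condition implies $\psi>0$. It holds, for instance, if the
nonsymmetrized quadrature covariance matrices of $b_t$ and $w_t$ are positive
definite.

After purification, the input state is the vacuum $\Psi$ of a Fock space
$\Gamma(\mathfrak h)$. For $u\in\mathfrak h$, let $\mathbf x(u)$ be the
self-adjoint linear field with $\mathbf x(u)\Psi=u$. Two such fields commute
if and only if $\langle u,v\rangle$ is real. The scalar components $r_\alpha$
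of the process $r$ give vectors $r_\alpha\Psi\in\mathfrak h$. Their Gram
matrix has the symbol $S$, so it is bounded and boundedly invertible.

\begin{lemma}\label{L1}
For every $u\in\mathfrak h$ there is a field
$\beta_u=\mathbf x(u_1)+i\mathbf x(u_2)$ such that $\beta_u\Psi=u$,
$\|u_j\|\le C\|u\|$, and both $\mathbf x(u_j)$ commute with every $r_t$.
\end{lemma}

\begin{pf}
By invertibility of the Gram matrix, the closed span of the $r_\alpha\Psi$
contains a vector $u_2$ with $\|u_2\|\le C\|u\|$ and
$\langle r_\alpha\Psi,u_2\rangle=\mathrm{Im}\langle r_\alpha\Psi,u\rangle$ for
all $\alpha$. Put $u_1=u-iu_2$. Then all $\langle r_\alpha\Psi,u_j\rangle$ are
real.
\end{pf}

We also need a standard bound on photon counts.

\begin{lemma}\label{L2}
Suppose a Gaussian state of at most $m$ modes has symmetrized covariance
$\Sigma\le CI$ and mean $\bar r$ with $|\bar r|^2\le Cm$. Then its photon
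number $N$ satisfies
\[
\Pr(|N-\langle N\rangle|\ge x)\le2e^{-c\min(x^2/m,\,x)},\quad x>0 .
\]
\end{lemma}

\begin{pf}
With $A=I+(1-e^s)(\Sigma-\frac12I)$, the generating function is
$\langle e^{sN}\rangle=(\det A)^{-1/2}
\exp(\frac12(e^s-1)\bar r^TA^{-1}\bar r)$. The second derivative of its
logarithm is at most $Cm$ for $|s|\le c$. Now apply the Chernoff bound.
\end{pf}

\section{Nonlinear equalization of passive quantum communication
channels}\label{S3}

Let $\mathfrak F$ be the Hilbert space of $n$ modes. A \emph{filter} is a
sequence of isometries
\[
U_t:\mathfrak M_{t-1}\otimes\mathfrak F\to
\mathfrak M_t\otimes\mathfrak F\otimes\mathfrak W_t,\quad t\ge1,\quad
\mathfrak M_0=\mathbb C .
\]
Step $t$ takes the memory and the modes $y_t$. It returns a new memory, the
output modes $\hat b_t=E\hat r_t$, and a waste system. This describes any
causal quantum device, including those which use pumps or measurements.

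A filter is \emph{passive} if its memory and waste spaces carry photon number
operators $N_M$, $N_W$ with nonnegative integer spectra, $N_M=0$ on
$\mathfrak M_0$, and for all $t,\theta$,
\begin{equation}\label{cons}
U_te^{i\theta(N_M+N_y)}=e^{i\theta(N_M+N_{\hat b}+N_W)}U_t .
\end{equation}
Here $N_y$ and $N_{\hat b}$ count the photons in $y_t$ and $\hat b_t$. Such a
filter has no source of photons and no optical phase reference. The
eigenvalues may be degenerate. A subsystem whose photon number is identically
zero will be called a \emph{register}.

Two subclasses will be used. The \emph{linear passive} filters are those of
the form $\hat b=H_{11}y+H_{12}z$, where $z$ is a vacuum field and
$[H_{11}\ H_{12}]$ is a block row of a stable causal rational paraunitary
matrix; cf.~\cite{UJ3}. A \emph{Kerr circuit} is a periodic filter whose
memory consists of finitely many modes, initially in vacuum. Each of its steps
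is a finite product of beam splitters, phase shifters and Kerr gates
$e^{is(a^*a)^2}$ acting on the memory, the input and fresh vacuum modes.

Write $\mathcal U_t=U_t\cdots U_1$ and $\Psi_t=\mathcal U_t\Psi$. Expressions
involving both outputs and inputs are understood in the Heisenberg picture.
That is, for an output operator $X$ and a linear input field $\ell$, the
vectors $X\Psi$ and $\ell\Psi$ stand for $X\Psi_k$ and $\mathcal U_k\ell\Psi$,
with any sufficiently large $k$. Since the filter acts only on the received
modes,
\[
\mathcal U_k\ell\Psi=\beta_{\ell\Psi}\Psi_k .
\]
Hence all second moments depend only on the quantum operation which maps the
received modes to the outputs.

The equalization error is $e_t=\hat b_t-b_t$. For a finitely supported complex
sequence $f=(f_k)_{k\ge0}$ of unit $\ell^2$ norm, let
\[
J(f)=\overline{\sum_{j=1}^n\Big\|\sum_kf_ke_{t+k,j}^*\Psi\Big\|^2}.
\]
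The two performance criteria are
\[
J_1=\overline{\tr\langle e_te_t^\dagger\rangle},\qquad J_\infty=\sup_fJ(f).
\]
Both are set to $+\infty$ if an output has an infinite second moment. For a
stationary error with spectrum $P_{e,e}$ we have
$J_\nu=\|\tr P_{e,e}\|_\nu$. Thus $J_1$ is the mean-square error and
$J_\infty$ is the criterion of~\cite{UJ2}. For a fixed $\nu\in\{1,\infty\}$,
let
\[
\gamma_a\le\gamma_p\le\gamma_\ell
\]
be the infima of $J_\nu$ over all filters, passive filters, and linear passive
filters, respectively.

We now introduce an auxiliary problem. A pair $(K,Y)$ of continuous
$2n\times2n$ matrix functions of $\omega$ is \emph{admissible} if $K$ is the
spectrum of a real sequence vanishing for $k<0$, $Y-\frac i2\Omega$ is the
spectrum of a real sequence, and
\begin{equation}\label{lmi}
Y=Y^\dagger\ge KSK^\dagger .
\end{equation}
Such a pair describes the linear system
\begin{equation}\label{lin}
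\hat r^0=K*r+\xi ,
\end{equation}
where $\xi$ is an independent Gaussian field with spectrum $Y-KSK^\dagger$.
The output has spectrum $Y$, so it obeys the canonical commutation relations.
The error spectrum and the output flux are
\begin{align*}
P_{K,Y}&=EYE^\dagger-EKQ-(EKQ)^\dagger+I+\Sigma_b^T,\\
\Phi(Y)&=\tfrac12\textstyle\int\tr Y-\tfrac n2 .
\end{align*}
Both are affine in $(K,Y)$, and the set of admissible pairs is convex. Hence
\begin{equation}\label{V}
V(\phi)=\inf\{\|\tr P_{K,Y}\|_\nu:\ \Phi(Y)\le\phi\},
\end{equation}
with the infimum over admissible pairs, is a convex program.

The \emph{vacuum pair} $(0,E^\dagger E)$ is admissible and has zero flux.
Also, every admissible pair is a uniform limit of admissible trigonometric
polynomials: take Fej\'er means and add a small multiple of $I$ to $Y$.
Therefore, for $\phi>0$, it suffices in (\ref{V}) to use polynomial pairs with
$\Phi(Y)<\phi$.

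\section{The main results}\label{S4}

Section~\ref{S4A} shows that $\gamma_a=V(\infty)$ and $\gamma_p=V(\psi)$.
Sections~\ref{S4B} and~\ref{S4C} apply this to the two types of channel
considered in~\cite{UJ2}. Section~\ref{S4D} concerns the number of stored
photons.

\subsection{Equalization of general channels: Passivity is a constraint on the
photon flux}\label{S4A}

We begin with the lower bound.

\begin{lemma}\label{L3}
Consider a filter with $J_1<\infty$.
\begin{enumerate}[(i)]
\item There are real matrices $K_{t,k}$, $0\le k<t$, such that
$\sum_k\|K_{t,k}\|^2\le C\langle\hat r_t^T\hat r_t\rangle$ and, for every
linear input field $\ell$,
\[
\langle\hat r_t\ell\rangle=\textstyle\sum_kK_{t,k}\langle r_{t-k}\ell\rangle .
\]
\item If $\overline{\langle\hat b_t^\dagger\hat b_t\rangle}\le\phi$, where
$0<\phi\le\infty$, then $J_\nu\ge V(\phi)$.
\end{enumerate}
\end{lemma}

\begin{pf}
(i) Let $X$ be a component of $\hat r_t$, and let $v$ be the projection of
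$\mathcal U_t^*X\Psi_t$ onto $\mathfrak h$. If $\mathbf x(u)$ commutes with
$r_1,\dots,r_t$, it acts on a tensor factor untouched by $\mathcal U_t$. Then
$\langle v,u\rangle=\langle X\Psi_t,\mathbf x(u)\Psi_t\rangle$ is real. So the
real functional $\mathrm{Im}\langle v,\cdot\rangle$ vanishes on the common
kernel of the finitely many functionals
$\mathrm{Im}\langle r_\alpha\Psi,\cdot\rangle$ belonging to bins $1,\dots,t$.
It follows that $v$ is a real linear combination of these $r_\alpha\Psi$. The
coefficients are bounded as claimed because $\|v\|\le\|X\Psi_t\|$ and
$S\ge cI$.

(ii) Since $J_1<\infty$, we have
$\overline{\langle\hat r_t^T\hat r_t\rangle}<\infty$. Consider the Abel means
$(1-\rho)\sum_t\rho^t(\cdot)$. Choose a sequence $\rho\uparrow1$ along which
the means of $\langle\hat r_{t+k}\hat r_t^T\rangle$ converge for every $k$, to
$Y_k$ say, and the means of $(K_{t,k})_{k\ge0}$ converge weakly in $\ell^2$,
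to $(K_k)$. These limits are invariant under shifts of $t$. For a nonnegative
sequence $a_t$, the upper limit of the Abel means is at most $\overline{a_t}$.

Let $K\in L^2$ be the spectrum of $(K_k)$. By (i), the averaged cross spectra
of $\hat r$ with $r$ and with $b$ are $KS$ and $KQ$. Let $F_m$ be the Fej\'er
kernel, and let $K^m,Y^m$ be the Fej\'er sums of $(K_k),(Y_k)$. The functions
$S,Q$ are Lipschitz, and $\|\omega F_m(\omega)\|_2\le Cm^{-1/2}$ on
$[-\pi,\pi]$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{fej}
F_m*(KS)-K^mS\to0,\quad F_m*(KQ)-K^mQ\to0
\end{equation}
uniformly in $\omega$.

The averaged correlations of the joint process $(\hat r,r)$ form a positive
semidefinite sequence, so their Fej\'er sums are nonnegative. Fix $\delta>0$.
By (\ref{fej}) and $S\ge cI$, there are $\eta_m\to0$ such that for large $m$
\[
\begin{bmatrix}Y^m+\eta_mI&K^mS\\S(K^m)^\dagger&(1+\delta)S\end{bmatrix}\ge0 .
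\]
The commutation relations of the outputs give
$\mathrm{Im}\,Y_k=\frac12\Omega\delta_{k0}$. Taking the Schur complement, we
see that
\[
K'=\frac{K^m}{1+\delta},\qquad
Y'=\frac{Y^m+\eta_mI+\delta E^\dagger E}{1+\delta}
\]
is an admissible pair. For large $m$,
$\Phi(Y')\le(\phi+n\eta_m)/(1+\delta)\le\phi$.

By (\ref{fej}), $\tr P_{K^m,Y^m}$ differs by $o(1)$, uniformly, from the trace
of the Fej\'er sum of the averaged error correlations. That trace is
nonnegative and has integral at most $J_1$. Its value at $\omega$ is at most
$J(f)$ with $f_k=m^{-1/2}e^{ik\omega}$, $0\le k<m$. Hence
$\|\tr P_{K',Y'}\|_\nu\le J_\nu+C\delta+o(1)$. Let $m\to\infty$ and then
$\delta\to0$.
\end{pf}

To construct passive filters, we first allow the device to borrow photons. A
\emph{signed filter} is a finite sequence of steps $U_1,\dots,U_m$ which is
passive except that $N_M$ and $N_W$ may have negative eigenvalues. Let
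$\Theta_t$ be a joint spectral projection of $N_M,N_{\hat b},N_W$ after step
$t$, on whose range $0\le N_M\le B$ and $N_W\ge0$. Put
\[
A_t=\Theta_tU_t,\qquad
\delta=\textstyle\sum_{t=1}^m\|(I-\Theta_t)\Psi_t\| .
\]
Starting from $\mathfrak M_0^\circ=\mathbb C$, let
$\mathfrak D_t=\mathfrak M_{t-1}^\circ\otimes\mathfrak F$, and let
$\mathfrak M_t^\circ$ be the smallest closed subspace with
$A_t\mathfrak D_t\subset\mathfrak M_t^\circ\otimes\mathfrak F\otimes
\mathfrak W_t$. By (\ref{cons}), it is invariant under $e^{i\theta N_M}$.

A \emph{completion} is a passive filter with steps $U_t'$, whose memory and
waste spaces contain $\mathfrak M_t^\circ$ and the part $N_W\ge0$ of
$\mathfrak W_t$, such that
\begin{equation}\label{comp}
(U_t'-A_t)\mathfrak D_t\perp A_t\mathfrak D_t .
\end{equation}

\begin{lemma}\label{L4}
A completion with $N_M\le B$ exists. Suppose the output quadratures of the
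signed filter have fourth moments at most $C$. Let $X,X'$ be output
quadratures and $\|u\|\le1$. Then passing to any completion changes
$\langle XX'\rangle$ and $\langle X\beta_u\rangle$ by at most
$Cm^{3/2}\delta^{1/2}$.
\end{lemma}

\begin{pf}
Regard $A_t$ as a contraction on $\mathfrak D_t$. The operator
$(I-A_t^*A_t)^{1/2}$ commutes with the photon number. Let $U_t'$ be the sum of
$A_t$ and this operator, with the image of the latter sent to a new direct
summand of the waste space. In that branch the output is the vacuum and the
memory enters a new state with $N_M=0$. From this state the filter discards
its input and emits vacuum. This is a completion.

Now take any completion, with states $\Psi_t'$. Enlarge the memory and waste
spaces so that they contain those of both filters. Let
$\Psi_t^\circ=A_t\cdots A_1\Psi$. By induction,
$\|\Psi_m-\Psi_m^\circ\|\le\delta$. By (\ref{comp}),
\[
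\|(U_t'-A_t)\Psi_{t-1}^\circ\|^2=\|\Psi_{t-1}^\circ\|^2-\|\Psi_t^\circ\|^2 .
\]
These numbers sum to at most $2\delta$, so
$\|\Psi_m'-\Psi_m^\circ\|\le\sqrt{2m\delta}$. As $\delta\le m$, we get
$\|\Psi_m'-\Psi_m\|\le3\sqrt{m\delta}$.

The expectation of $O=XX'$ or $O=X\beta_u$ therefore changes by at most
$3\sqrt{m\delta}\,(\|O\Psi_m'\|+\|O^*\Psi_m\|)$. In a passive filter the
second moment of the total output photon number is at most that of the input,
which is at most $Cm^2$. No filter changes the moments of $\beta_u$. Hence
both norms are at most $Cm$.
\end{pf}

\begin{lemma}\label{L5}
Consider at least three modes. For $1\le k\le B$, prescribe a unitary of
determinant one on the $k$-photon subspace. Then a single finite product of
beam splitters, phase shifters and Kerr gates implements all of them.
\end{lemma}

\begin{pf}
Let $d_k$ be the dimension of the $k$-photon subspace, and let $\mathfrak g$
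be the Lie algebra generated by the gates on the sum of these subspaces.
By~\cite[Theorem~2(a)]{OZ}, for $k\ge2$ photons in at least three modes,
passive linear optics and any Hamiltonian outside its Lie algebra generate a
dense subgroup of $U(d_k)$. The Kerr Hamiltonian is such a Hamiltonian, and
for $k=1$ linear optics suffices. The image of $\mathfrak g$ in
$\mathfrak u(d_k)$ is thus a noncentral ideal. So $[\mathfrak g,\mathfrak g]$
projects onto each $\mathfrak{su}(d_k)$. These simple algebras are pairwise
nonisomorphic, whence
$[\mathfrak g,\mathfrak g]=\bigoplus_k\mathfrak{su}(d_k)$. Finally, the finite
products of gates form the connected Lie group with Lie algebra
$\mathfrak g$.
\end{pf}

We can now prove the principal result of the paper.

\begin{theorem}\label{T1}
Under Assumption~\ref{A1}, for both $\nu=1$ and $\nu=\infty$,
\[
\gamma_a=V(\infty),\qquad\gamma_p=V(\psi).
\]
The first infimum is approached by linear filters and the second by Kerr
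circuits.
\end{theorem}

\begin{pf}
A passive filter emits on average at most $k\psi$ photons in its first $k$
steps. So both lower bounds follow from Lemma~\ref{L3}. For the upper bounds,
fix an admissible polynomial pair $(K,Y)$ of degree $d$.

\emph{Step 1: Active filters.}
Suppose a quantum operation is causal, in that its first $t$ outputs depend
only on its first $t$ inputs. Then it is realized by a filter~\cite{ESW}.
Indeed, let $\mathcal Z_t$ be a minimal Stinespring isometry for the first $t$
bins. Both $\mathcal Z_t$ and $\mathcal Z_{t-1}\otimes I$ dilate the map onto
the first $t-1$ outputs, and the latter dilation is minimal. Hence
$\mathcal Z_t=(I\otimes Z_t)(\mathcal Z_{t-1}\otimes I)$ for an isometry
$Z_t$, which is the required step. If the output in bin $t$ is always the
vacuum, then by minimality $Z_t$ emits the vacuum.

On a finite set of bins, (\ref{lin}) defines a causal Gaussian operation; its
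complete positivity follows from (\ref{lmi})~\cite{HW}. The filter which emits
vacuum for $t\le d$ and $\hat r_t^0$ afterwards has
$J_\nu=\|\tr P_{K,Y}\|_\nu$. This proves $\gamma_a=V(\infty)$.

From now on $\Phi=\Phi(Y)<\psi$. If $\Pi_b=0$, replace $(K,Y)$ by the average
of $(R_\theta KR_\theta^T,R_\theta YR_\theta^T)$ over $\theta$. In this case
$R_\theta SR_\theta^T=S$ and $R_\theta^TQ=e^{-i\theta}Q$. So the new pair is
admissible and has the same error spectrum and flux.

\emph{Step 2: Taking the phase from the input.}
Let $L$ be large. The filter will have period $L+L^2$. It discards the first
$L$ bins of each period; number the others $1,\dots,L^2$. The bins $t>L+d$ are
\emph{working} bins. All other bins are \emph{idle}, and their output is the
vacuum.

We first define an active operation $\Lambda$ on bins $1,\dots,L^2$. It
measures $y_1,\dots,y_L$ by heterodyne detection, with outcomes $\alpha_t$.
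Suppose $\Pi_b\ne0$. The spectrum of $\langle y_ky_0^T\rangle$ is
$G_{11}(e^{i\omega})\Pi_bG_{11}(e^{-i\omega})^T\not\equiv0$. So
$\pi_y=\langle y_{k,j}y_{0,j'}\rangle\ne0$ for some $k\ge0$ and some $j,j'$.
Put
\[
\hat\theta=\tfrac12\arg\Big(\pi_y^{-1}\sum_{t=1}^{L-k}
\alpha_{t+k,j}\alpha_{t,j'}\Big)\in(-\tfrac\pi2,\tfrac\pi2].
\]
If $\Pi_b=0$, put $\hat\theta=0$. In the working bins $\Lambda$ emits
\begin{equation}\label{rot}
\hat r=R_{\hat\theta}\big(K*R_{\hat\theta}^Tr+\xi\big).
\end{equation}
This operation is unchanged when $\pi$ is added to $\hat\theta$. When
$\Pi_b\ne0$, rotating all inputs by $\theta$ adds $\theta$ to $\hat\theta$
modulo $\pi$. When $\Pi_b=0$, both $K$ and the law of $\xi$ are rotation
invariant. In either case $\Lambda$ commutes with global phase rotations.

The outcomes $\alpha_t$ are Gaussian with uniformly bounded covariance, and
each term in the sum has mean $\pi_y$. The Hanson--Wright
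inequality~\cite{RV} gives
\begin{equation}\label{hw}
\Pr(|\hat\theta|\ge x)\le4e^{-cLx^2}.
\end{equation}

\emph{Step 3: Taking the photons from the input.}
Let $Z_t$ be the steps of $\Lambda$, and regard their memory as a register.
Following~\cite{Ab}, add to it a \emph{ladder}. This is the space of square
integrable functions of an angle $\varphi$, with the level
$N_M=-i\partial/\partial\varphi$. Start at level $0$, and let $U_t$ be
multiplication by
\begin{equation}\label{lad}
e^{-i\varphi N_{\hat b}}Z_te^{i\varphi N_y}.
\end{equation}
This is a signed filter without waste. Since $\varphi$ is uniformly
distributed, it implements the average of the rotated copies of $\Lambda$,
which is $\Lambda$ itself.

Put $B=\lceil2L^2\psi\rceil$. Let $\Theta_t$ impose $N_M+N_{\hat b}\le B$,
together with $N_M\ge0$ in idle bins and $N_M\ge1$ in working bins. Let
$N_t^{\rm in}$ and $N_t^{\rm out}$ count the photons in the first $t$ inputs
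and outputs. In the state $\Psi_t$, the sum $N_M+N_t^{\rm out}$ has the law of
$N_t^{\rm in}$. By Lemma~\ref{L2} it exceeds $B$ with probability at most
$Ce^{-cL}$. In idle bins $N_t^{\rm out}=0$, so $N_M\ge0$ surely. In working
bins, with $\phi=(\psi+\Phi)/2$,
\[
\Pr(N_M\le0)\le\Pr(N_t^{\rm in}\le t\phi)+\Pr(N_t^{\rm out}\ge t\phi).
\]
The first term is at most $Ce^{-cL}$ by Lemma~\ref{L2}, because $t>L$.

For the second term, condition on the heterodyne outcomes. The unmeasured
modes are then Gaussian, with covariance no larger than the unconditional one.
Their conditional mean $\bar r$ is a centered Gaussian vector. Since the
correlations decay exponentially and the covariance of the outcomes is bounded
below, $\mathbb E|\bar r|^2\le C$. Fix $\theta_0>0$. By this bound and
(\ref{hw}), we have $|\hat\theta|\le\theta_0$ and $|\bar r|^2\le\theta_0L$
except with probability exponentially small in $L$. For such outcomes the
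output (\ref{rot}) is Gaussian with bounded covariance, and
$\langle N_t^{\rm out}\rangle\le t(\Phi+C\theta_0)$. Choose $\theta_0$ with
$\Phi+C\theta_0<\phi$ and apply Lemma~\ref{L2} again. We conclude that
\begin{equation}\label{del}
\delta\le Ce^{-cL}.
\end{equation}

\emph{Step 4: An optical completion.}
By induction, the spaces $\mathfrak M_t^\circ$ are finite dimensional. Their
part with $N_M=0$ is one dimensional in idle bins, as it arises only from
vacuum inputs, and it is trivial in working bins. So for large $M$ they embed
in the Hilbert space of $M$ modes, preserving photon number.

For $1\le k\le B$, the $k$-photon part of $A_t$ is a contraction between
subspaces whose dimensions do not depend on $M$. The $k$-photon subspace of
$M+n$ modes has dimension at least $M$. Hence, for large $M$, this contraction
is a corner of a unitary of determinant one. Lemma~\ref{L5} gives a circuit
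$U_t'$ which implements these unitaries. Condition (\ref{comp}) also holds in
the remaining sectors. Indeed, $A_t=0$ for $k>B$. For $k=0$, either $A_t=0$,
or $A_t$ fixes the vacuum after a choice of phase in the embedding.

In idle bins we replace the output by fresh vacuum modes, which preserves
(\ref{comp}). At the end of the period we swap the memory with vacuum modes.
The result is a Kerr circuit.

\emph{Step 5: The error spectrum.}
Fix a component $j$ and a finite sequence $f$ supported on working bins. Let
$f^k$ be its restriction to period $k$. Put $X_k=\sum_tf_t^k\hat b_{t,j}^*$
for the circuit, and define $X_k^0$ in the same way for (\ref{lin}).

The corresponding sum for (\ref{rot}) differs from $X_k^0$ by
$\sum_{|l|\le2}(e^{il\hat\theta}-1)\ell_l$. Here the $\ell_l$ are Gaussian
linear fields which commute with $\hat\theta$, and
$\|\ell_l^*\ell_l\Psi\|\le C\|f^k\|^2$. By (\ref{hw}) and the Cauchy--Schwarz
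inequality, this difference applied to $\Psi$ has norm at most
$CL^{-1/2}\|f^k\|$. Combining this with Lemma~\ref{L4} and (\ref{del}), we
obtain, for all $u\in\mathfrak h$,
\begin{align}
\big|\|X_k\Psi\|^2-\|X_k^0\Psi\|^2\big|&\le CL^{-1/2}\|f^k\|^2,\label{m1}\\
|\langle X_k\Psi,u\rangle-\langle X_k^0\Psi,u\rangle|
&\le CL^{-1/2}\|f^k\|\,\|u\|.\label{m2}
\end{align}

It remains to sum over the periods. Let $\mathsf P_k$ project $\mathfrak h$
onto the complex span $\mathfrak h_k$ of the $r_\alpha\Psi$ in the undiscarded
bins of period $k$. The bounds on the Gram matrix and the gaps of length $L$
give
\begin{gather*}
\textstyle\sum_k\|\mathsf P_ku\|^2\le C\|u\|^2,\\
\|\mathsf P_k\mathsf P_l\|\le Ce^{-cL|k-l|},\quad k\ne l.
\end{gather*}
Let $\mathcal U^k$ be the isometry of period $k$, and
$v_k=(\mathcal U^k)^*X_k\mathcal U^k\Psi$. Truncating $X_k$ shows that $v_k$
is a limit of vectors $A\Psi$, with $A$ a bounded operator on those bins.
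Their Weyl operators preserve $\Gamma(\mathfrak h_k)$, so
$v_k\in\Gamma(\mathfrak h_k)$. Thus $u$ may be replaced by $\mathsf P_ku$ on
the right of (\ref{m2}). Also $v_k\perp\Psi$, by (\ref{cons}) with
$\theta=\pi$ and the invariance of the received state under $y\mapsto-y$.

Different periods act on different tensor factors. On the $m$-particle space,
the projection onto $\Gamma(\mathfrak h_k)$ is $\mathsf P_k^{\otimes m}$.
Hence, for $k\ne l$,
\[
|\langle X_k\Psi,X_l\Psi\rangle|=|\langle v_k,v_l\rangle|
\le C\|\mathsf P_k\mathsf P_l\|\,\|f^k\|\,\|f^l\|.
\]
The corresponding terms for (\ref{lin}) vanish, since $d<L$. Now expand
$\|\sum_kX_k\Psi-u\|^2$ with $u=\sum_tf_tb_{t,j}^*\Psi$. The preceding bounds
show that $\|\sum_tf_te_{t,j}^*\Psi\|^2$ differs from its value for
(\ref{lin}) by at most $CL^{-1/2}\|f\|^2$.

For a general $f$, its restriction $f'$ to idle bins contributes a vector of
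norm at most $C\|f'\|$, for both filters. The fraction of idle bins is at most
$3/L$. So the average of $\|f'\|^2$ over the shifts of a unit sequence is at
most $3/L$. By the Minkowski inequality, $J(f)^{1/2}$ exceeds its value for
(\ref{lin}) by at most $CL^{-1/4}$, uniformly in $f$. Letting $L\to\infty$
gives $\gamma_p\le\|\tr P_{K,Y}\|_\nu$.
\end{pf}

\begin{remark}
By Lemma~\ref{L3} and Step~1, $V(\psi)$ is also the infimum of $J_\nu$ over
all filters whose mean output flux is at most $\psi$. Thus a pump can improve
the optimal value only by making the estimate brighter than the received
field. \hfill$\Box$
\end{remark}

\subsection{Equalization of cavity channels: The advantage of active filters
vanishes with the sampling interval}\label{S4B}

The dynamic channels in~\cite{UJ2} are continuous-time passive systems without
scattering. Their transfer functions are stable, rational and paraunitary,
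with $G_{11}(\infty)=I$. We discretize such a channel, with sampling interval
$h$, by the substitution
\begin{equation}\label{bil}
s=\frac2h\,\frac{z-1}{z+1}.
\end{equation}
It preserves stability, causality and paraunitarity. The input covariances per
bin are kept fixed, as they are for white noise. Assumption~\ref{A1} then
holds either for all $h$ or for none.

\begin{theorem}\label{T2}
Let $\nu=\infty$. Suppose the continuous-time channel has $G_{11}(\infty)=I$
and its discretization (\ref{bil}) satisfies Assumption~\ref{A1}. Then
$\gamma_a$ and $\gamma_\ell$ do not depend on $h$, and
\[
\lim_{h\to0}\gamma_p=\gamma_a .
\]
The message may be thermal or squeezed.
\end{theorem}

\begin{pf}
Express all functions in the variable $s$ on the extended imaginary axis. Then
$S$, $Q$ and the set of admissible pairs do not depend on $h$, since causality
means that $K$ extends to a bounded analytic function in $\mathrm{Re}\,s>0$.
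The same holds for the set of linear passive filters. This proves the first
claim. Only the measure used to compute the fluxes depends on $h$. It is the
Cauchy distribution of scale $2/h$, which concentrates at $s=\infty$ as
$h\to0$.

The pair $(I,S)$, which represents $\hat b=y$, is admissible, and
$P_{I,S}(\infty)=0$. Take any admissible $(K,Y)$ and a small $\eta>0$. Let
$p(s)=(1+s)^{-\eta}$ and $\lambda=|p|$. On the imaginary axis $\lambda$ is
even, $0\le\lambda\le1$, $\lambda(\infty)=0$ and $|p-\lambda|\le\pi\eta/2$.
Since (\ref{lmi}) is convex at each frequency,
\[
K'=pK+(1-p)I,\quad Y'=\lambda Y+(1-\lambda)S+C_1\eta I
\]
is admissible for a constant $C_1$ independent of $\eta$. Moreover,
\[
P_{K',Y'}=\lambda P_{K,Y}+(1-\lambda)P_{I,S}+O(\eta)
\]
uniformly. As $\eta\to0$, $\lambda\to1$ uniformly on compact sets. So the
second term tends to zero uniformly on the whole axis.

For fixed $\eta$ and $h\to0$, we have $\Phi(Y')-\psi\to nC_1\eta$ and
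$\psi\to\tr\Sigma_b>0$. Mixing $(K',Y')$ with the vacuum pair, with a weight
of order $\eta$, therefore meets the flux constraint for all small $h$. By
Theorem~\ref{T1}, letting $\eta\to0$ gives
$\limsup_{h\to0}\gamma_p\le\|\tr P_{K,Y}\|_\infty$.
\end{pf}

The filter obtains its photons by slightly attenuating the broad part of the
spectrum which the channel leaves intact. As an example, consider a lossy
cavity,
\[
G_{11}(s)=\frac{s+1}{s+2},\qquad G_{12}(s)=-\frac{\sqrt3}{s+2},
\]
with vacuum noise and a thermal message, $\Sigma_b=\sigma_b^2>0$. A linear
passive filter has $|H_{11}G_{11}|\le\frac12$ at $s=0$. The amplifier
$\hat b=\frac{s+2}{s+1}y+\frac{\sqrt3}{s+1}z^*$ has the error spectrum
$3/|s+1|^2$. Hence
\[
\gamma_\ell\ge\tfrac14(1+\sigma_b^2),\qquad\lim_{h\to0}\gamma_p\le3 .
\]
So the ratio $\gamma_\ell/\gamma_p$ is unbounded, even for scalar channels
with thermal inputs.

\subsection{Equalization of scalar static channels with a squeezed input:
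Three regimes}\label{S4C}

For a static channel, the average of an admissible pair over $\omega$ is a
constant admissible pair with the same flux and the same mean error. Hence the
two criteria have the same optimal values, and constant pairs suffice in
(\ref{V}).

We now take the setting of~\cite[Theorem~2]{UJ2}. After a choice of phases,
$y=gb+\sqrt{1-g^2}\,w$ with $0<g<1$, $\langle b^*b\rangle=\sigma_b^2$,
$\langle w^*w\rangle=\sigma_w^2$ and $\Pi_b=\pi_b>0$. Put $a=1+\sigma_b^2$ and
\begin{gather*}
\psi=g^2\sigma_b^2+(1-g^2)\sigma_w^2,\\
\tau=\psi-g^2a=(1-g^2)\sigma_w^2-g^2,\\
M_\kappa=\begin{bmatrix}\psi+\kappa&g^2\pi_b\\g^2\pi_b&1+\psi-\kappa
\end{bmatrix},\quad
\mu=g\begin{bmatrix}a\\\pi_b\end{bmatrix}.
\end{gather*}
Since $\pi_b^2\le a\sigma_b^2$, we have $M_\kappa>0$ for $0\le\kappa\le1$, and
Assumption~\ref{A1} holds. Let $\phi_0=\mu^TM_0^{-1}\mu$.

\begin{theorem}\label{T3}
For this channel and either criterion, the following statements hold.
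\begin{enumerate}[1)]
\item If $\tau\le0$, then $\gamma_a<\gamma_p=\gamma_\ell$, and $\hat b=y$ is
an optimal passive filter.
\item If $\tau>0$ and $\phi_0>\psi$, then $\gamma_a<\gamma_p<\gamma_\ell$.
\item If $\phi_0\le\psi$, then $\tau>0$ and
$\gamma_a=\gamma_p=1+a-\phi_0<\gamma_\ell$.
\end{enumerate}
\end{theorem}

\begin{pf}
A constant pair has the form $\hat b=Hy+Ty^*+\xi$, where
$[\xi,\xi^*]=1-|H|^2+|T|^2$. The least value of $\langle\xi^*\xi\rangle$ is
$\max(0,|H|^2-|T|^2-1)$. With $x=(H,T)^T$, the least flux and error are
\begin{align}
\Phi(x)&=\max_{0\le\kappa\le1}(x^\dagger M_\kappa x-\kappa),\nonumber\\
J(x)&=\Phi(x)-2\,\mathrm{Re}\,\mu^Tx+1+a.\label{Jx}
\end{align}
Both are strictly convex, coercive and invariant under conjugation, so we may
take $x$ real. By Theorem~\ref{T1}, $\gamma_a$ is the minimum of $J$, and
$\gamma_p$ is its minimum subject to $\Phi(x)\le\psi$. Linear passive filters
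give $T=0$ and $|H|\le1$. Thus $\gamma_\ell=J(H_0,0)$ with
$H_0=\min(1,ga/\psi)$. For $|H|\le1$ we have $\Phi(x)=x^TM_0x$, and
\begin{equation}\label{dT}
\partial J/\partial T\,|_{T=0}=2g\pi_b(gH-1)<0 .
\end{equation}
In particular, $\gamma_a<\gamma_\ell$.

Suppose $\tau\le0$. Put $\kappa=-\tau\in[0,1]$ and $x_0=(1,0)^T$. Then
$M_\kappa x_0=g\mu$, so $\Phi(x)\ge\psi+2g\mu^T(x-x_0)$ by convexity. Hence
\[
J(x)-J(x_0)\ge(g^{-1}-1)(\psi-\Phi(x)),
\]
which proves 1).

Suppose $\tau>0$. If $H_0<1$, the flux constraint is slack at $(H_0,0)$, and
(\ref{dT}) gives $\gamma_p<\gamma_\ell$. If $H_0=1$, move from $x_0$ in the
direction $(-1,\psi/(g^2\pi_b)-\eta)$, with a small $\eta>0$. The derivatives
of $\Phi$ and $J$ are $-2g^2\pi_b\eta$ and $-2\tau/g+O(\eta)$. Again
$\gamma_p<\gamma_\ell$.

Still assuming $\tau>0$, we decide when the unique minimizer of $J$ has
$\Phi(x)\le\psi$. It solves $M_\kappa x=\mu$ for some $\kappa\in[0,1]$, with
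$\kappa=0$ if $H^2-T^2<1$. For every $\kappa\in[0,1]$ the solution satisfies
\begin{equation}\label{HT}
\begin{split}
H&=g\big((1+\psi-\kappa)a-g^2\pi_b^2\big)/\det M_\kappa\ge0,\\
T&=g\pi_b(\tau+\kappa)/\det M_\kappa>0 .
\end{split}
\end{equation}
For such a vector, $x^TM_0x\le\psi$ implies $H<1$. So if the minimizer has
$\Phi(x)\le\psi$, then $\kappa=0$ and $\phi_0=\Phi(x)\le\psi$. This proves 2).

Finally, let $\phi_0\le\psi$. Since $\phi_0\ge g^2a^2/\psi$, we get
$ga\le\psi$, and so $\tau>0$. The vector $x=M_0^{-1}\mu$ has
$x^TM_0x=\phi_0\le\psi$, hence $0\le H<1$ and $\Phi(x)=\phi_0$. It minimizes
the lower bound $x^TM_0x-2\mu^Tx+1+a$ on $J$, and the bound is exact there.
This proves 3).
\end{pf}

The channel is entanglement breaking exactly when $\tau\ge0$~\cite{Ho}. Thus,
while it can carry entanglement, no passive device improves on the received
field. As $\sigma_w^2$ grows, $\psi$ increases and $\phi_0$ decreases to zero,
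and $\phi_0>\psi$ at $\tau=0$. So all three regimes occur in turn, for every
squeezed message and every $g\in(0,1)$.

\subsection{The number of photons a passive equalizer must store}\label{S4D}

The circuits in Theorem~\ref{T1} store many photons. For static channels much
smaller stores suffice. The filters constructed below use registers, and we do
not claim that they are Kerr circuits.

\begin{theorem}\label{T4}
Consider a static channel satisfying Assumption~\ref{A1}. Suppose $\gamma_a$
is attained by a constant admissible pair with flux $\Phi<\psi$. Let
$0<\epsilon<\frac12$.
\begin{enumerate}[1)]
\item If $\Pi_b=0$, there is a passive filter with
$J_1\le\gamma_a+\epsilon$ and $N_M\le C\log(1/\epsilon)$.
\item If $\Pi_b\ne0$, there is a passive filter with
$J_1\le\gamma_a+\epsilon$ and $N_M\le C\sqrt{\epsilon^{-1}\log(1/\epsilon)}$.
\item There is such a channel, with $n=2$ and $\Pi_b\ne0$, for which every
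passive filter satisfies
\[
J_1\ge\gamma_a+c\,\big(1+\overline{\langle N_M\rangle}\big)^{-2}.
\]
\end{enumerate}
\end{theorem}

\begin{pf}
Let $Z$ be a Stinespring isometry of the optimal one-bin operation, with its
environment regarded as a waste register. The bins are independent, and the
fields $\beta_u$ which represent $b_t^*$ belong to bin $t$.

\emph{Part 1).}
By averaging over rotations, we may assume that the operation commutes with
them. Write $e^{-i\varphi N_{\hat b}}Ze^{i\varphi N_y}
=\sum_je^{ij\varphi}Z^{(j)}$. The operator $Z^{(j)}$ removes $j$ photons, and
together these operators implement the same operation. The outcome $j$ is the
difference of two photon counts of Gaussian states. It has mean $\psi-\Phi>0$
and exponential tails, so $\rho=\mathbb Ee^{-sj}<1$ for some $s>0$.

The memory holds $l\in\{0,\dots,B\}$ photons. For $l+j\ge0$, the filter
applies $Z^{(j)}$, keeps $\min(B,l+j)$ photons and discards the rest. For
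$l+j<0$ it \emph{fails}: it applies $(Z^{(j)*}Z^{(j)})^{1/2}$, discards the
input, emits vacuum and keeps $l$ photons. The pair $(l,j)$ is written in a
waste register. This filter is passive.

The outcomes $j_t$ are independent and $l_t\ge\min(B,l_{t-1}+j_t)$. A failure
at time $t$ therefore requires $j_1+\dots+j_t<0$, or $j_k+\dots+j_t<-B$ for
some $k$. Its probability satisfies $p_t\le\rho^t+e^{-sB}/(1-\rho)$. The
successful branches contribute at most $\gamma_a$ to the error. The failed
ones contribute at most $C\sqrt{p_t}$, by the Cauchy--Schwarz inequality and
the fourth moments of $\beta_u$. Hence $J_1\le\gamma_a+Ce^{-sB/2}$.

\emph{Part 2).}
The filter will keep a small ladder locked to the phase of the input. It
measures this phase by a weak collective measurement, as in gentle
tomography~\cite{BHL}.

Since $\langle y_ty_t^T\rangle\ne0$, some normalized combination $\tilde y$ of
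the modes in a bin has $\pi_y=\langle\tilde y^2\rangle>0$. Write
$\tilde y^2=O_1+iO_2$ with $O_1,O_2$ self-adjoint. Let $L$ be large and even,
and let $\Delta=\lceil C_0\sqrt{L\log L}\rceil$, with $C_0$ chosen below. We
define a signed filter on $L$ blocks of $L$ bins. Its ladder starts at level
$0$.

Each block uses two fresh pointer registers, with positions
$\mathsf q_1,\mathsf q_2$ and momenta $\mathsf p_1,\mathsf p_2$. They start in
centered Gaussian states with position variance $L$ and momentum variance
$1/(4L)$. A step is multiplication by
\begin{equation}\label{step}
e^{-i\varphi N_{\hat b}}\,Z\,e^{-i\mathsf p_kO_k}\,e^{i\varphi N_y},
\end{equation}
where $k=1$ in odd bins and $k=2$ in even bins. The step also moves a
prescribed number of photons from the ladder to the waste. After $j$ bins of a
block, the total moved is $\lfloor j(\psi-\Phi-2\Delta/L)\rfloor$.

The first block is exceptional. There $Z$ is replaced by an isometry which
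moves its input to a waste register and emits vacuum. The total moved after
$j$ bins is $\lfloor\max(0,j\psi-4\Delta)\rfloor$.

The last step of each block also renews the ladder. Put
\[
\hat\varphi=\tfrac12\arg(\mathsf q_1+i\mathsf q_2),\quad
\chi(\varphi)\propto\sum_{l\in\mathbb Z}e^{-(l-2\Delta)^2/(4L)}e^{il\varphi},
\]
with $\chi$ normalized. Create a new ladder, with angle $\varphi'$, by
multiplying the wave function by $\chi(\varphi'-\varphi+\hat\varphi)$. This
isometry commutes with simultaneous translations of $\varphi$ and $\varphi'$,
so it conserves the sum of the two levels. The old ladder and the pointers go
to the waste.

We first estimate the phase. The steps (\ref{step}) commute with $\varphi$.
Given $\varphi$, the final value of $\mathsf q_1+i\mathsf q_2$ is its initial
value plus $L$ independent terms, and its mean is
$\frac L2\pi_ye^{2i\varphi}$. The terms are quadratic observables in a
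Gaussian state, so they have exponential tails uniformly in $\varphi$. By
Poisson summation, $|\chi(\varphi)|^2\le C\sqrt Le^{-cL\varphi^2}$ on
$[-\pi,\pi]$. Bernstein's inequality now gives
\begin{equation}\label{lock}
\Pr\big(\mathrm{dist}(\varphi',\pi\mathbb Z)\ge x\big)\le Ce^{-cLx^2},
\end{equation}
whatever the law of $\varphi$ was.

Next we estimate the error. The steps in a block are controlled by the
commuting variables $\varphi,\mathsf p_1,\mathsf p_2$, which are independent
of the input to the block. Given their values, (\ref{step}) is a memoryless
linear filter. Its error is smooth in $(\varphi,\mathsf p_k)$ and
$\pi$-periodic in $\varphi$, with second derivatives at most
$Ce^{C|\mathsf p_k|}$. It has its global minimum $\gamma_a$ at the origin, so
its gradient vanishes there. By (\ref{lock}), the error in each bin after the
first block is at most $\gamma_a+C/L$. The first block adds at most $C/L$ to
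the average. The same description shows that the outputs have bounded fourth
moments.

It remains to bound the level. Consider the first $j$ bins of a block other
than the first. For $C_0$ large, each of the following holds except with
probability $CL^{-20}$.
\begin{itemize}
\item The initial level is within $\Delta/4$ of $2\Delta$, by the form of
$\chi$.
\item The input count is within $\Delta/4$ of $j\psi$, by Lemma~\ref{L2}.
\item The output count is within $\Delta/4$ of $j\Phi$.
\end{itemize}
For the last claim, $\mathrm{dist}(\varphi,\pi\mathbb Z)$ and $|\mathsf p_k|$
are $O(\sqrt{\log L/L})$ with the required probability. Given such values, the
output is Gaussian with mean count $j\Phi+O(\sqrt{L\log L})$, and
Lemma~\ref{L2} applies.

By conservation, the level is then within $\Delta$ of $2\Delta(1+j/L)$.
Similarly, in the first block it lies in $[0,5\Delta]$. In every block it ends
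in $[3\Delta,5\Delta]$, and the new ladder takes at most $9\Delta/4$ photons.
So the discarded ladder has a nonnegative level. All of this holds, at each
step, except with probability $CL^{-20}$.

Apply Lemma~\ref{L4} with $m=L^2$, $B=5\Delta$, and $\Theta_t$ the projection
onto $0\le N_M\le B$, $N_W\ge0$. Then $\delta\le CL^{-8}$, and the completion
changes the error in each bin by at most $C/L$. Repeat the completion
periodically, discarding the memory after each period. Taking $L$ of order
$1/\epsilon$ proves 2).

\emph{Part 3).}
Take two independent scalar channels with $g=\frac12$. The first has
$\sigma_b^2=\pi_b=1$ and $\sigma_w=0$. For it, in the notation of
Section~\ref{S4C},
\[
M_{1/4}^{-1}\mu=(2,0)^T,\qquad M_1^{-1}\mu=(\tfrac12,\tfrac32)^T .
\]
So for some $\kappa\in(\frac14,1)$ the vector $x=(H,T)^T=M_\kappa^{-1}\mu$ has
$H^2-T^2=1$. Here $\tau=-\frac14$, so the formula for $T$ in (\ref{HT}) gives
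$T>0$. The squeezer $\hat b^0=Hy+Ty^*$ minimizes (\ref{Jx}).

The second channel has a vacuum message and a large noise. Its received flux
$\psi_2$ is large, and its optimal filter emits the flux $1/(4\psi_2)$. By
Lemma~\ref{L3}(i), in any bin each output component has the form
$H'y+T'y^*+\xi$, where $y$ is the corresponding received mode and $\xi$ is
uncorrelated with the inputs of that channel in that bin. So the error of each
component is at least its scalar optimum. Hence $\gamma_a$ is the sum of the
two optima, and $\Phi<\psi$ when $\psi_2$ is large.

Fix a passive filter with $J_1<\infty$ and a bin $t$. Let $y,\hat b$ denote
the first components, let $x'=(H',T')^T$, and let $\epsilon_t$ be the excess
error of this component. Then
\begin{equation}\label{exc}
\epsilon_t=(1-\kappa)\|(\hat b-\hat b^0)\Psi\|^2
+\kappa\|(\hat b-\hat b^0)^*\Psi\|^2 .
\end{equation}
Indeed, since $M_\kappa x=\mu$, each side equals
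$\langle\hat b^*\hat b\rangle-2\,\mathrm{Re}\,\mu^Tx'$ plus a constant, and
both sides vanish for $\hat b=\hat b^0$.

We now use the conservation law, in the spirit of~\cite{Oz}. Let $N$ and $N'$
be the total photon numbers on the two sides of (\ref{cons}), and let
$\beta=\beta_{y^*\Psi}$. Since
$e^{i\theta N'}\hat b=e^{-i\theta}\hat be^{i\theta N'}$ and $\beta$ acts on
another tensor factor,
\[
\langle\beta\Psi_t,e^{i\theta N'}\hat b\Psi_t\rangle
=e^{-i\theta}\langle\hat b^*\Psi_t,e^{i\theta N'}\beta^*\Psi_t\rangle .
\]
Replace $\hat b\Psi_t$ by $U_t\hat b^0\Psi_{t-1}$, and $\hat b^*\Psi_t$ by
$U_t\hat b^{0*}\Psi_{t-1}$. By (\ref{exc}), this changes each side by at most
$C\sqrt{\epsilon_t}$. Using (\ref{cons}), we obtain
\[
|\langle\beta\Psi_{t-1},(e^{i\theta N}\hat b^0
-e^{-i\theta}\hat b^0e^{i\theta N})\Psi_{t-1}\rangle|\le C\sqrt{\epsilon_t}.
\]
The operator in parentheses is $2iT\sin\theta\,y^*e^{i\theta N}$. Also
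$\beta\Psi_{t-1}=y^*\Psi_{t-1}$, and the memory is independent of bin $t$.
Therefore
\[
|\sin\theta|\,|\langle e^{i\theta N_M}\rangle|\,
|\langle yy^*e^{i\theta N_y}\rangle|\le C\sqrt{\epsilon_t},
\]
where $N_M$ refers to the memory before step $t$. The last factor equals
$\frac54$ at $\theta=0$, so it is at least $1$ for $|\theta|\le\theta_0$, with
a fixed $\theta_0\in(0,1]$. The middle factor is at least
$1-|\theta|\langle N_M\rangle$. The choice
$\theta=\theta_0/(2+2\langle N_M\rangle)$ gives
$\epsilon_t\ge c(1+\langle N_M\rangle)^{-2}$. Averaging over $t$ and applying
Jensen's inequality proves 3).
\end{pf}

\section{Conclusions}\label{S5}

The paper has compared active and passive equalizers without assuming that
either is linear. For nondegenerate discrete-time channels with Gaussian white
inputs, their optimal errors are the values of one convex program, without and
with a bound on the output flux. In particular, a squeezed input does not by
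itself call for a pump. The received field carries the phase reference that
squeezing requires, and it may also carry enough photons. What a squeezed
input can change is the size of the store. For static channels with flux to
spare, logarithmically many photons suffice for thermal inputs, whereas
squeezed inputs can require a number of order $\epsilon^{-1/2}$.

These results are performance limits. The circuits are lossless, their size is
not bounded here, and the work needed to switch them is not counted.
Theorem~\ref{T2} relies on the message being white, and it concerns a limit of
discrete-time models rather than a continuous-time nonlinear system. We have
not bounded the store sharply when the flux constraint is binding, and a
factor $\sqrt{\log(1/\epsilon)}$ separates the last two bounds in
Theorem~\ref{T4}. It also remains to be seen how much of the gap between
$\gamma_\ell$ and $\gamma_p$ a few unswitched Kerr cavities can recover.

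\end{document}
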